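\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eis}{\mathcal{E}}
\newcommand{\h}{\tfrac12}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Five Polytopes Determine the Second Moments of the\\ Parametric Lattices in Dimensions 13 and 14}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized second moments of the 13- and 14-dimensional lattice families of Pook-Kolb, Agrell, and Allen are expressed through the volumes of five explicit polytopes, and hence as finite sums of powers of affine functions. The formulas hold for all positive scale factors. They are proved by hand, without constructing a Voronoi region, and so are the formulas for the second moment matrices. This simplifies the geometric part of the original proof but does not replace all of it: the finite sums are not evaluated here, so the two record values are not proved anew.
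\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{good} lattice quantizer has a small normalized second moment (NSM), which measures the mean squared error of rounding to the lattice at unit density \cite[Ch.~2]{splag}. The minimum over all lattices is known only in very low dimensions; see \cite{barnes} for dimension three and \cite{liu} for dimension four.

Even for one lattice, the NSM is hard to find exactly. Conway and Sloane treated the root lattices by integrating over a fundamental simplex of the affine Weyl group \cite{cs82a}. The general algorithms of Dutour Sikiri\'c, Sch\"urmann, and Vallentin \cite{dsv} and of Pook-Kolb, Allen, and Agrell \cite{exact} recurse through the faces of the Voronoi region up to symmetry.

With the latter algorithm, Pook-Kolb, Agrell, and Allen \cite{source} analyzed one parametric family in each of dimensions 13 and 14. Their main result has three parts. First, in certain parameter regions, called phases, the NSM is a rational polynomial in the squared scale factors, divided by a power of the cell volume. Second, the second moment matrix is given there by the NSM and its gradient, and is scalar exactly at the stationary points. Third, the polynomials are listed and minimized, giving
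\begin{equation}\label{eq:records}
 G_{13}\approx0.069\,697\,638\,992,\qquad G_{14}\approx0.069\,261\,778\,717 .
\end{equation}
The earlier records were $0.069\,901$ \cite{exact} and $0.069\,52$ \cite{lyu}. The computation involves $148\,903$ classes of faces in the optimal phase in dimension 13, and $431\,070$ in dimension 14.

We give a short proof of the first two parts, for all positive scale factors, with the phases replaced by finitely many convex polyhedra in the squared scale factors. On suitable cells, the squared distances to the glue cosets differ from one another by affine functions. The mean of their minimum is therefore an elementary term plus the volume under a concave, piecewise affine graph. One polytope with 25 inequalities suffices in dimension 13, and four polytopes with 90 inequalities each in dimension 14. The resulting formulas are \eqref{eq:F13} and \eqref{eq:F14}.

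\emph{This falls short of a new proof of the whole result.} The third part is reduced to evaluating the finite sum \eqref{eq:lawrence} and minimizing the outcome, and that arithmetic has not been carried out here. The coefficients, the phase boundaries, and the records \eqref{eq:records} still rest on the computation in \cite{source}. The Appendix gives a short program for the sums, which has not been run. As a check, Sec.~\ref{sec:wall} recovers by hand, up to an apparent sign misprint, the exact difference between the two 13-dimensional phases reported in \cite{source}.

Several ingredients are borrowed. Fundamental simplices come from \cite{cs82a}, minimization over cosets from \cite{cs82b}, and the volume formula from Lawrence \cite{lawrence}. Our description of the 14-dimensional lattice is modeled on the hexacode construction of $K_{12}$ \cite{cs83}. The closest recent work is by Ahrend and Dutour Sikiri\'c \cite{ads}. For periodic sets related to $D_n^+$, they describe a chamber of the Voronoi region by few inequalities, move the scale parameter to the right-hand side, and integrate over a triangulation. We treat the parameters in the same way.

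\section{Lattice Definitions}

Let $L_1,\dots,L_k$ be lattices of dimensions $n_1,\dots,n_k$, with sum $n$. Let $\Gamma$ be a finite group of glue words $c=(c_1,\dots,c_k)$ modulo $L_1\times\dots\times L_k$. For scale factors $a_i>0$, put $v_i=a_i^2$ and
\begin{equation}
 L(v)=\bigcup_{c\in\Gamma}a_1(L_1+c_1)\times\dots\times a_k(L_k+c_k).
\end{equation}
If $\Omega$ is the Voronoi region of the origin and $V$ its volume, then the mean squared error, the NSM, and the second moment matrix are
\begin{equation}
 F=\frac1V\int_\Omega\|x\|^2\,dx,\qquad
 G=\frac{F}{nV^{2/n}},\qquad
 U=\frac1V\int_\Omega x^{\mathrm T}x\,dx ,
\end{equation}
where $x$ is a row vector.

Write $\delta(x,S)$ for the squared distance from $x$ to a set $S$. The number $F$ is the mean of $\delta(\cdot,L(v))$ over a fundamental region of any sublattice of finite index. Taking the scaled product lattice gives
\begin{equation}\label{eq:min}
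 F(v)=\E\min_{c\in\Gamma}\sum_{i=1}^k v_i\,\delta(x_i,L_i+c_i),
\end{equation}
where the $x_i$ are independent and uniform modulo $L_i$.

\section{Parametric Polytopes}

\subsection{Root lattices}\label{sec:alcove}

Let $R$ be $A_7$, $D_4$, or $D_5$. For a root $\alpha$ and an integer $j$, the reflection $x\mapsto x-(\alpha\cdot x-j)\alpha$ preserves every coset of $R$ in its dual $R^*$. These reflections generate a group that contains the translations by $R$ and has a simplex $S$, the \emph{alcove}, as a fundamental region \cite[Ch.~21]{splag}. In \eqref{eq:min}, a point that is uniform modulo $R$ may thus be replaced by one that is uniform in $S$.

For $A_7$, the alcove is $x_1\ge\dots\ge x_8\ge x_1-1$, $\sum x_i=0$. With exponents denoting repetition, its vertices are
\begin{equation}
 p_k=\bigl((k/8)^{8-k},(k/8-1)^k\bigr),\qquad k=0,\dots,7 .
\end{equation}
They are the only points of $A_7^*$ in $S$, and $p_k\equiv kp_1$ modulo $A_7$. For $D_m$, the alcove is $x_1\ge\dots\ge x_{m-1}\ge|x_m|$, $x_1+x_2\le1$. Its vertices are
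\begin{equation}\label{eq:q}
 q_0=(0^m),\quad q_1=(\h,\dots,\h),\quad q_2=(1,0^{m-1}),\quad q_3=(\h,\dots,\h,-\h),
\end{equation}
and $r_j=((\h)^j,0^{m-j})$ for $2\le j\le m-2$. The four points \eqref{eq:q} are the only points of $D_m^*$ in $S$, one from each coset.

If a point of a coset lies outside $S$, then reflection in a wall that separates it from $S$ brings it strictly closer to every interior point of $S$. Hence, throughout $S$, the nearest point of each coset is its representative among the vertices.

Now let $x=\sum_a\lambda_a a$ be uniform in an $m$-dimensional simplex with vertices $a$. For every point $p$, expanding the squares gives
\begin{equation}\label{eq:bary}
 \|x-p\|^2=\sum_a\lambda_a\|a-p\|^2-\sum_{\{a,b\}}\lambda_a\lambda_b\|a-b\|^2 .
\end{equation}
The first sum is linear in $\lambda$. The second does not depend on $p$, so it can be taken outside the minimum in \eqref{eq:min}. Since $\E\lambda_a\lambda_b=1/((m+1)(m+2))$ for $a\ne b$, its mean is
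\begin{equation}\label{eq:kappa}
 \kappa=\frac1{(m+1)(m+2)}\sum_{\{a,b\}}\|a-b\|^2 .
\end{equation}
The squared edge lengths of the alcoves of $A_7$, $D_4$, and $D_5$ add up to $42$, $8$, and $49/4$. Therefore
\begin{equation}\label{eq:kappas}
 \kappa(A_7)=\tfrac7{12},\qquad\kappa(D_4)=\tfrac4{15},\qquad\kappa(D_5)=\tfrac7{24}.
\end{equation}

\subsection{Volumes}\label{sec:volume}

We use the following theorem of Lawrence \cite{lawrence}. Let $P=\{y\in\R^N:A_i\cdot y\le b_i\text{ for all }i\}$ be a nonempty bounded polyhedron in which exactly $N$ inequalities are tight at each vertex. Let $\mathcal I$ be the collection of these tight index sets. For $I\in\mathcal I$, let $A_I$ be the matrix with rows $A_i$, $i\in I$, and let $y_I(b)$ be the solution of the corresponding equations. Choose $f$ outside the span of any $N-1$ rows, and write $f=\sum_{i\in I}\gamma_{I,i}A_i$. Then
\begin{equation}\label{eq:lawrence}
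 \vol P=\sum_{I\in\mathcal I}\frac{(f\cdot y_I(b))^N}{N!\,\lvert\det A_I\rvert\prod_{i\in I}\gamma_{I,i}} .
\end{equation}
In fact, any $f$ for which no denominator vanishes will do.

Below, $A$ is a fixed rational matrix and $b(v)$ is affine in $v$ with rational coefficients, but more than $N$ inequalities may be tight at a vertex. To handle this, fix $v^0$ and put $b^\epsilon=b(v^0)+(\epsilon,\epsilon^2,\dots)$. Any $N+1$ rows satisfy a linear relation, whose value on $b^\epsilon$ is a nonzero polynomial in $\epsilon$. For all small $\epsilon>0$, the theorem therefore applies to $b^\epsilon$, with one and the same collection $\mathcal I$. Define
\begin{equation}\label{eq:K}
 K=\{v: A_i\cdot y_I(b(v))\le b_i(v)\text{ for all }I\in\mathcal I\text{ and all }i\}.
\end{equation}
This is a convex polyhedron, and letting $\epsilon\to0$ shows that it contains $v^0$.

Formula \eqref{eq:lawrence} holds with this $\mathcal I$ on all of $K$. Indeed, take $v\in K$ and the right-hand side $b(v)+\theta b^\epsilon$, with $\theta>0$. Each $I\in\mathcal I$ is then the exact tight set of a vertex. The normal cones of these vertices are the same as for $b^\epsilon$ and cover $\R^N$, so there are no other vertices. Apply the theorem and let $\theta\to0$.

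Only finitely many collections $\mathcal I$ are possible, and $f$ may be taken rational. Thus finitely many polyhedra \eqref{eq:K} cover the parameter space, and on each of them the volume is a rational polynomial in $v$ of degree at most $N$. These polyhedra may be smaller than the phases of \cite{source}.

\section{Lattice Optimization}\label{sec:opt}

The integrand of \eqref{eq:min} is a minimum of finitely many linear functions of $v$ with bounded coefficients. For fixed $v$, almost every point has a unique nearest lattice point. By dominated convergence, $F$ is differentiable, and $v_i\,\partial F/\partial v_i$ is the mean squared error in the $i$th component. This is the trace of the $i$th diagonal block of $U$.

Suppose that $U$ is block diagonal with scalar blocks $\sigma_iI_{n_i}$, as will be shown for both families. Then $n_i\sigma_i=v_i\,\partial F/\partial v_i$. Differentiating $F=nV^{2/n}G$, where $V^2$ is proportional to $\prod v_i^{n_i}$, gives
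\begin{equation}\label{eq:sigma}
 \sigma_i=V^{2/n}\Bigl(G+\frac{n}{2n_i}\,a_i\frac{\partial G}{\partial a_i}\Bigr).
\end{equation}
Since the trace of $U$ is $nV^{2/n}G$, the matrix $U$ is scalar if and only if the gradient of $G$ vanishes.

Such a point exists. By \eqref{eq:min}, $F\ge\sum_iv_i\,\E\min_c\delta(x_i,L_i+c_i)$, and all these means are positive. On the surface $V=1$, a bound on $F$ thus bounds every $v_i$ from above, and hence also away from zero. So $G$ attains a minimum over the family, and $U$ is scalar there. This is the necessary condition for optimality among all lattices found in \cite{zf} and extended to local optima in \cite{aa}. It is not sufficient.

To verify the assumption on $U$, we use that $U$ commutes with every symmetry of the lattice. In particular, if reflection in a root is a symmetry, then that root is an eigenvector. Nonorthogonal roots have the same eigenvalue. Hence $U$ preserves the span of each component $A_7$, $D_4$, or $D_5$ and is scalar on it.

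\section{Dimension 14: Glued $A_2^5\times D_4$}

\subsection{Identification of the lattice}

Let $\omega=e^{2\pi i/3}$ and $\Eis=\Z[\omega]$, so that $\Eis/2\Eis=\F_4=\{0,1,\omega,\bar\omega\}$. Identify $D_4^*/D_4$ with $\F_4$ by labeling $q_0,q_1,q_2,q_3$ as $0,1,\bar\omega,\omega$. The \emph{hexacode} $H$ is the $\F_4$-span of
\begin{equation}
 g_1=(1,\omega,\omega,1,0,0),\quad g_2=(\omega,1,\omega,0,1,0),\quad g_3=(\omega,\omega,1,0,0,1).
\end{equation}
It is Hermitian self-dual, and its nonzero words are 45 of weight 4 and 18 of weight 6 \cite[Ch.~3]{splag}. With $v=a^2$, put
\begin{equation}\label{eq:L14}
 L_{14}=\bigcup_{c\in H}(2\Eis+c_1)\times\dots\times(2\Eis+c_5)\times a(D_4+c_6).
\end{equation}
Its cell volume is $V=(2\sqrt3)^5\cdot2a^4/64=9\sqrt3\,v^2$.

This is the lattice generated by $B_{14}(a)$ in \cite[Sec.~V]{source}. To see this, read the first ten columns of that matrix as five complex coordinates. Rows $7,8,9,10,11,14$ reduce to $g_1,\bar\omega g_1,g_2,\bar\omega g_2,\bar\omega g_3,g_3$, and the other rows reduce to zero. All rows thus lie in $L_{14}$, and the matrix is triangular with determinant $V$.

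Deleting the last coordinate of $H$ gives the perfect Hamming code $C$, with 30, 15, and 18 words of weights 3, 4, and 5. The words of weight 4 are the nonzero words with $c_6=0$. The columns $h_1,\dots,h_5$ of a parity-check matrix of $C$ span the five lines through the origin of $\F_4^2$. Representing a word $d\in\F_4^5$ by the points $d_ih_i$, we obtain an action of the group $\mathcal G$ of all 360 invertible semilinear maps of $\F_4^2$. It acts by coordinate permutations, nonzero coordinate multipliers, and overall conjugation. It preserves $C$ and weights, so it also permutes the three nonzero values of $c_6$.

\subsection{Construction of the polytopes}

Join the center of each triangle of $\Eis$ to its vertices. This tiles the plane by congruent rhombi, one around each edge. Place the ends of an edge at $\pm\h$ and the two adjacent apexes at $\pm i\sqrt3/2$. These four points represent the four classes modulo $2\Eis$. The rhombus has vertices $\pm\h$ and $\pm i/(2\sqrt3)$, and it lies in the Voronoi hexagon of each of the four points within its class. They are therefore the nearest representatives throughout the rhombus.

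A uniform point of the rhombus is
\[
 x=\frac{u+w-1}{2}+i\,\frac{u-w}{2\sqrt3},
\]
with $u,w$ independent and uniform in $[0,1]$. It has $\E|x|^2=1/18$. Its four squared distances are $|x|^2-\frac14+\h\psi$, where $\psi$ takes the values
\begin{equation}\label{eq:psi}
 \psi(0)=u+w,\quad\psi(1)=2-u-w,\quad\psi(\omega)=2+u-w,\quad\psi(\bar\omega)=2-u+w .
\end{equation}
The first two belong to the ends of the edge. The distribution is unchanged if the first two, or the last two, are swapped. So only the unordered pair $e\subset\F_4$ of classes at the ends matters, and the six pairs are equally likely.

In the alcove of $D_4$, the four points \eqref{eq:q} are at squared distance $1$ from each other and $\h$ from $r_2$. By \eqref{eq:bary}, the squared distance to class $c_6$ is $1-\lambda_{c_6}$, minus a term that does not depend on $c_6$ and has mean $\frac1{10}+\frac4{15}=\frac{11}{30}$. The four coordinates $\lambda_j$, $j\in\F_4$, are exchangeable.

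It remains to average over the $6^5$ choices of $(e_1,\dots,e_5)$. By exchangeability, the conditional mean in \eqref{eq:min} is invariant under $\mathcal G$ and under translation by $C$. We show that this leaves four cases.

Let $d_i\ne0$ be the difference of the elements of $e_i$. Since $C$ is perfect, each of the 243 words $d$ is within distance one of a unique codeword. There are 18 codewords among them, $18\cdot10=180$ neighbors of words of weight 5, and $15\cdot3=45$ neighbors of words of weight 4. Each of these sets is one orbit of $\mathcal G$:
\begin{itemize}
\item Identify $\F_4^2$ with $\F_{16}$. The fifth roots of unity $\zeta^j$ form a codeword of weight 5, and its stabilizer acts faithfully on them. The stabilizer contains the group of order 20 generated by squaring and multiplication by $\zeta$, which is maximal in $S_5$. It contains no 3-cycle, since that would be a linear map fixing two independent vectors. The orbit thus has $360/20=18$ elements.
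\item This stabilizer is transitive on the ten points $\omega^{\pm1}\zeta^j$, and hence on the ten neighbors of full weight.
\item For a neighbor of a word of weight 4, a linear map sends one of the four points of that word, together with the fifth point, to a fixed basis. This determines the other three points, because $H$ has minimum distance 4.
\end{itemize}
Since $g_1+g_2+g_3$ is the all-one word, representatives are
\begin{equation}
 d^{(1)}=(1,1,1,1,1),\qquad d^{(2)}=(1,1,1,1,\omega),\qquad d^{(3)}=(1,\omega,\omega,1,1).
\end{equation}

For fixed $d$, each $e_i$ is $\{0,d_i\}$ or its complement. Translation by $c$ complements $e_i$ exactly when $\Tr(c_i\bar d_i)=1$, where $\Tr$ is the trace to $\F_2$. By linearity and self-duality of $H$, a vector $\beta\in\F_2^5$ is orthogonal to all these complementation patterns if and only if $(\beta_1d_1,\dots,\beta_5d_5,0)\in H$. For $\beta\neq0$, this requires a word of $C$ of weight 4 adjacent to $d$. Hence all 32 choices are equivalent for $d^{(1)}$ and for $d^{(2)}$. For $d^{(3)}$, the only such $\beta$ is $(1,1,1,1,0)$, so there are two classes of 16 choices, interchanged by complementing $e_1$. The four cases have probabilities $4/54$, $40/54$, $5/54$, and $5/54$.

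Put $d^{(4)}=d^{(3)}$, $o^{(4)}=(\omega,0,0,0,0)$, and $o^{(m)}=0$ for $m\le3$. Let $\psi_i$ be \eqref{eq:psi} in the variables $u_i,w_i$. Define $Q_m(v)\subset\R^{15}$ by
\begin{equation}\label{eq:Q}
\begin{gathered}
 0\le u_i,w_i\le1\quad(1\le i\le5),\qquad \mu_j\ge0\quad(j\in\F_4),\qquad\sum_j\mu_j\le v,\\
 0\le z\le v-\mu_{c_6}+\frac12\sum_{i=1}^5\psi_i\bigl(c_i/d^{(m)}_i+o^{(m)}_i\bigr)\qquad(c\in H).
\end{gathered}
\end{equation}

\subsection{The NSM and the second moment matrix}

Set $\mu_j=v\lambda_j$. The first line of \eqref{eq:Q} describes a region of volume $v^4/24$, on which the 64 upper bounds for $z$ are nonnegative. The mean of their minimum is therefore $24\vol Q_m/v^4$. The terms taken outside the minimum have mean $5(\frac1{18}-\frac14)-\frac{11}{30}v$. We have proved that, for every $v>0$,
\begin{equation}\label{eq:F14}
 \boxed{F_{14}=\frac{4}{9v^4}\bigl(4\vol Q_1+40\vol Q_2+5\vol Q_3+5\vol Q_4\bigr)-\frac{35}{36}-\frac{11}{30}v .}
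\end{equation}
By Sec.~\ref{sec:volume}, $V^{2+1/7}G=243v^4F_{14}/14$ is a rational polynomial in $v$ of degree at most 15 on each of finitely many intervals covering $v>0$.

Changing the sign of one complex coordinate preserves \eqref{eq:L14}, so $U$ preserves each coordinate plane. Every element of $\mathcal G$ lifts to a symmetry of $L_{14}$, because every permutation of the nonzero classes of $D_4^*/D_4$ is induced by an automorphism of $D_4$ \cite[Ch.~4]{splag}. Multiplication by $\omega$ shows that $U$ is scalar on each plane. Transitivity on the coordinates shows that the five scalars agree. Thus $U=\sigma_1I_{10}\oplus\sigma_2I_4$. By \eqref{eq:sigma} and scale invariance of $G$, for all $a>0$,
\begin{equation}
 \sigma_1=V^{1/7}\bigl(G-\tfrac7{10}aG'(a)\bigr),\qquad
 \sigma_2=V^{1/7}\bigl(G+\tfrac74aG'(a)\bigr).
\end{equation}
These are the identities obtained for one phase in \cite[Sec.~V]{source}.

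\section{Dimension 13: Glued $A_7\times D_5\times\Z$}

\subsection{Construction of the polytope}

The first twelve rows of $B_{13}(a_1,a_2,a_3)$ in \cite[Sec.~VI]{source} generate $a_1A_7\times a_2D_5$. The last row has components $a_1p_5$ and $a_2q_1$ in their spans, and a component of length $a_3/\sqrt{32}$ orthogonal to both. Since $jq_1\equiv q_{j\bmod4}$ modulo $D_5$, the lattice is
\begin{equation}
 L_{13}=\bigcup_{j\in\Z}a_1(A_7+p_{5j\bmod8})\times a_2(D_5+q_{j\bmod4})\times\{ja_3/\sqrt{32}\},
\end{equation}
with $V^2=v_1^7v_2^5v_3$. There are eight glue classes, which we index by $k=5j\bmod8$. Note that $k\equiv j\pmod4$.

Write the last coordinate of the random point as $ta_3/\sqrt{32}$. Translation by the last row increases $t$ by one and preserves the uniform distribution of the other components. We may thus take $t$ uniform in $[0,1]$. The nearest layers in the classes $k=0,\dots,7$ are then $j=0,-3,2,-1,4,1,-2,3$.

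The random point now lies in a product of three simplices: two alcoves, and a segment whose ends we call $t_0,t_1$. By \eqref{eq:kappa}, the segment has $\kappa=1/192$. For each of the $8+6+2$ vertices $a$, let $M_{ak}$ be its unscaled squared distance to the representative of class $k$ in its own component. Tab.~\ref{t:M} lists these numbers.

\begin{table}[ht]\centering
\caption{The matrix $32M$. The rows for $p_i$, $q_i$, and $r_{2+i}$ are those for $p_0$, $q_0$, and $r_2$, shifted cyclically $i$ places to the right.}\label{t:M}
\begin{tabular}{cc|rrrrrrrr}
\hline
component&vertex&$k=0$&1&2&3&4&5&6&7\\\hline
1&$p_0$&0&28&48&60&64&60&48&28\\
2&$q_0$&0&40&32&40&0&40&32&40\\
2&$r_2$&16&24&16&24&16&24&16&24\\
3&$t_0$&0&9&4&1&16&1&4&9\\
3&$t_1$&1&16&1&4&9&0&9&4\\\hline
\end{tabular}
\end{table}

Let $P(v)$ be the set of $(\mu,z)$ satisfying
\begin{equation}\label{eq:P}
 \mu_a\ge0,\qquad\sum_{a\text{ in component }i}\mu_a=v_i\quad(i=1,2,3),\qquad
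 0\le z\le\sum_a\mu_aM_{ak}\quad(0\le k\le7).
\end{equation}
Eliminating one $\mu_a$ from each component makes it a polytope in $\R^{14}$ with 25 inequalities.

\subsection{The NSM and the second moment matrix}

Put $\mu_a=v_i\lambda_a$ for $a$ in component $i$. Then $\mu$ is uniform in a region of volume $v_1^7v_2^5v_3/(7!\,5!)$. Combining \eqref{eq:min}, \eqref{eq:bary}, and \eqref{eq:kappas} proves that, for all $v_1,v_2,v_3>0$,
\begin{equation}\label{eq:F13}
 \boxed{F_{13}=\frac{7!\,5!}{v_1^7v_2^5v_3}\vol P(v)-\frac7{12}v_1-\frac7{24}v_2-\frac1{192}v_3 .}
\end{equation}
The right-hand sides in \eqref{eq:P} are linear in $v$. By Sec.~\ref{sec:volume}, $V^{2+2/13}G=V^2F_{13}/13$ is a homogeneous rational polynomial of degree 14 on each of finitely many polyhedral cones covering the positive octant.

By Sec.~\ref{sec:opt}, $U$ is scalar on the spans of $A_7$ and $D_5$. Being symmetric, it also preserves the line orthogonal to them. Hence $U=\sigma_1I_7\oplus\sigma_2I_5\oplus\sigma_3I_1$, with $\sigma_i$ given by \eqref{eq:sigma}. In the coordinates of \cite{source}, the $8\times8$ block has $(7\sigma_1+\sigma_3)/8$ on the diagonal and $(\sigma_3-\sigma_1)/8$ elsewhere. This extends the formulas given there for one phase to all positive scale factors.

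\subsection{A check at a phase boundary}\label{sec:wall}

The rest of the paper does not depend on this subsection. We compare \eqref{eq:F13} with \cite{source} across the plane
\[
 \ell=(83v_3-8v_2-76v_1)/32=0,
\]
which separates its phase A ($\ell<0$) from its phase B ($\ell>0$).

Let $s_k=\sum_a\mu_aM_{ak}-z$. From Tab.~\ref{t:M} one verifies the identity
\begin{multline}\label{eq:circuit}
 \ell=-5s_0-\tfrac32s_3+5s_4+\h s_5+s_6
 -12\mu_{p_0}-8\mu_{p_1}-4\mu_{p_2}+7\mu_{p_4}+4\mu_{p_5}-6\mu_{p_7}\\
 +\mu_{q_2}-2\mu_{q_3}-\h\mu_{r_3}+\tfrac54\mu_{t_1}.
\end{multline}
Write it as $\ell=\sum_{i=1}^{15}\eta_iy_i$, where the $y_i$ are the fifteen nonnegative quantities on the right. Then $\prod\eta_i=1\,512\,000$. At $v=(83,83,84)$, exactly these fifteen inequalities are tight at the point
\[
 (\mu_{p_3},\mu_{p_6},\mu_{q_0},\mu_{q_1},\mu_{r_2},\mu_{t_0})=(42,41,51,22,10,84),\qquad 32z=5528 .
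\]
For nearby $v$ with $\ell\ne0$, this point splits into one vertex for each $i$ with $\eta_i\ell>0$. At that vertex, $y_i=\ell/\eta_i$ and the other $y_j$ vanish.

The determinant in \eqref{eq:lawrence} at vertex $i$ is proportional to $|\eta_i|$, by Cramer's rule. For $y_i=s_6$, it is the determinant of the rows $M_{p_6}-M_{p_3}$, $M_{q_0}-M_{r_2}$, $M_{q_1}-M_{r_2}$, and $(1,\dots,1)$ in columns $0,3,4,5$, which is $\pm1$. So its absolute value is $|\eta_i|$ for every $i$.

Write the linear function in \eqref{eq:lawrence} as $f_0(v)-\sum\eta_i\theta_iy_i$, with distinct constants $\theta_i$. Vertex $i$ contributes
\[
 \frac{\sgn\eta_i}{14!\prod_j\eta_j}\cdot\frac{(f_0-\theta_i\ell)^{14}}{\prod_{j\ne i}(\theta_j-\theta_i)} .
\]
By Lagrange interpolation, the terms for $\ell>0$ minus those for $\ell<0$ add up to $\ell^{14}/(14!\prod\eta_j)$.

The substitution $k\mapsto-k$ gives a second such point with $t=0$. Tab.~\ref{t:M} shows that the coefficient of $\mu_{t_1}$ is again $5/4$. The symmetry $k\mapsto5-k$, $t\mapsto1-t$ gives two more points. By \eqref{eq:F13}, the four points together contribute
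\begin{equation}
 \frac{4\cdot7!\,5!\,\ell^{14}}{13\cdot14!\cdot1\,512\,000\;V^{2+2/13}}
 =\frac{(76v_1+8v_2-83v_3)^{14}}{2^{78}\cdot3^5\cdot5^3\cdot7^2\cdot11\cdot13^2\;V^{2+2/13}}
\end{equation}
to $G_B-G_A$, the difference of the NSM expressions in the two phases. Up to sign, this is exactly the difference reported in \cite[Sec.~VI]{source}. The minus sign printed there appears to be a misprint, since the same section gives the positive value $G_B-G_A\approx1.8\cdot10^{-31}$ at the optimum. We have not shown independently that no other point contributes on this plane.

\section{Conclusions}

Formulas \eqref{eq:F14} and \eqref{eq:F13}, together with \eqref{eq:lawrence} and \eqref{eq:sigma}, determine the NSMs and second moment matrices of both families for all positive scale factors. Their proofs need no face hierarchy and no machine computation with groups. A domain of validity for each polynomial is given by the linear inequalities \eqref{eq:K}, so no tests at sample points are required.

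An independent proof of \eqref{eq:records} along these lines still requires the sums to be evaluated. In dimension 13, the upper bound theorem \cite{mcmullen} limits each sum to $\frac{25}{18}\binom{18}{7}=44\,200$ terms. In dimension 14 we have no comparably small bound, and we make no claim about running time.

\appendices
\section{The Remaining Arithmetic}

The Python program below transcribes \eqref{eq:lawrence}, \eqref{eq:F14}, and \eqref{eq:F13} for rational parameters. \emph{It has not been run,} and no statement above depends on it.

It visits the vertices of a perturbed polytope by simplex pivots. The assertion checks that every perturbed vertex has exactly $N$ tight inequalities and remains feasible when the perturbation is removed, which is all that Sec.~\ref{sec:volume} uses. An unsuitable random choice therefore raises an error and cannot change a returned value. To obtain polynomials and their domains \eqref{eq:K}, one carries the coefficients of $b(v)$ as additional columns. The values \texttt{F13(1,1,1)/13} and \texttt{F14(Q(625,361))} can be compared with $G$ at $a_1=a_2=a_3=1$ and with $F$ at $a=25/19$, as given by the exact expressions in \cite{source}.

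{\small
\begin{verbatim}
from fractions import Fraction as Q
from itertools import product
from math import factorial, prod
from random import randrange

def vol(A, b):        # volume of {y >= 0 : Ay <= b}, where b >= 0
    m, N = len(A), len(A[0])
    rnd = lambda: Q(randrange(1, 10**15))
    T = [[Q(x) for x in r] + [Q(y), y + rnd()/10**40] for r, y in zip(A, b)]
    T.append([rnd() for _ in range(N)] + [Q(0), Q(0)])
    I, J = list(range(N)), list(range(N, N + m))
    todo, seen, s = [(T, I, J, 1)], {frozenset(I)}, 0
    while todo:
        T, I, J, det = todo.pop()
        assert all(r[N] >= 0 and r[N+1] > 0 for r in T[:m])
        s += T[m][N]**N / (det * prod(T[m][:N]))
        for j in range(N):
            _, i = min((T[h][N+1]/T[h][j], h) for h in range(m) if T[h][j] > 0)
            I2, J2, p = I[:], J[:], T[i][j]
            I2[j], J2[i] = J[i], I[j]
            if frozenset(I2) in seen: continue
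            seen.add(frozenset(I2))
            R = [x/p for x in T[i]]; R[j] = 1/p
            T2 = [[(0 if k == j else x) - r[j]*R[k] for k, x in enumerate(r)]
                  for r in T]
            T2[i] = R
            todo.append((T2, I2, J2, det*p))
    return s / factorial(N)

def F13(*v):
    sh = lambda r, n: [r[-i:] + r[:-i] for i in range(n)]
    M = [sh([0,28,48,60,64,60,48,28], 8),
         sh([0,40,32,40]*2, 4) + sh([16,24]*4, 2),
         [[0,9,4,1,16,1,4,9], [1,16,1,4,9,0,9,4]]]
    X = [(i, r) for i in range(3) for r in M[i][1:]]
    A = [[int(i == h) for i, r in X] + [0] for h in range(3)]
    A += [[M[i][0][k] - r[k] for i, r in X] + [32] for k in range(8)]
    b = list(v) + [sum(v[i]*M[i][0][k] for i in range(3)) for k in range(8)]
    return (604800*vol(A, b)/(v[0]**7 * v[1]**5 * v[2])
            - Q(112*v[0] + 56*v[1] + v[2])/192)

def F14(v):           # 0, 1, omega, omega^2 are coded as 0, 1, 2, 3
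    mul = lambda x, y: x and y and (x + y - 2) % 3 + 1
    psi, s = [(0,1,1), (2,-1,-1), (2,1,-1), (2,-1,1)], 0
    for wt, dinv, o in [(4, (1,1,1,1,1), 0), (40, (1,1,1,1,3), 0),
                        (5, (1,3,3,1,1), 0), (5, (1,3,3,1,1), 2)]:
        A = [[int(i == j) for j in range(15)] for i in range(10)]
        A.append([0]*10 + [1]*4 + [0]); b = [1]*10 + [v]
        for x, y, z in product(range(4), repeat=3):
            c = [x ^ mul(2, y^z) ^ o, y ^ mul(2, x^z), z ^ mul(2, x^y), x, y]
            P = [psi[mul(ci, di)] for ci, di in zip(c, dinv)]
            A.append([-t for p in P for t in p[1:]]
                     + [2*(z == j) for j in range(4)] + [2])
            b.append(2*v + sum(p[0] for p in P))
        s += wt*vol(A, b)
    return 4*s/(9*v**4) - Q(35, 36) - Q(11, 30)*v
\end{verbatim}
}

\end{document}
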